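# Monte Carlo Approximation of the Gram Matrix: Nearly Optimal Two-Norm Sampling Probabilities for Each Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo algorithm of Drineas, Kannan and Mahoney approximates $AA^T$ by $c$ independently sampled outer products of columns. Its best sampling probabilities are known for the Frobenius norm. We determine them approximately for the two-norm, separately for each matrix. Suppose some probabilities give relative error $\epsilon$ with failure probability $\delta\le 1/32$ from $c\ge\max\{1/\epsilon,\ln(1/\delta)\}$ samples. A randomized algorithm, polynomial in the size of $A$, $c$, $1/\epsilon$ and $1/\delta$, then finds probabilities that give error $O(\epsilon)$ with the same $c$ and the same $\delta$. No logarithmic factor is lost. A second algorithm runs in nearly linear time, and its probabilities give error $O(\epsilon)$ from $(c+\epsilon^{-2})\ln(2\,\mathrm{rank}(A)/\delta)$ samples. It rests on upper and lower bounds in terms of a *sampling rank*, which never exceeds the stable rank and can be far smaller. We also construct matrices of rank $k$ on which leverage scores need fewer samples than squared column norms by a factor of order $\sqrt k/\ln k$. On other matrices, every rule based on column norms, leverage scores or ridge leverage scores loses such a factor against the best probabilities.

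**AMS subject classifications.** 68W20, 65C05, 65F35, 90C25, 60B20

## 1. Introduction

When a Gram matrix $AA^T$ is estimated from randomly chosen columns of $A$, which probabilities make the two-norm error smallest? We answer this question up to a constant factor in polynomial time, and up to a logarithmic factor in nearly linear time, under the mild restrictions stated below.

Section 1.1 explains the problem, Section 1.2 summarizes the results, Section 1.3 discusses earlier work, and Section 1.4 fixes notation.

### 1.1. Motivation

Let $A$ have columns $A_1,\dots,A_n$. The algorithm in [7] draws indices $t_1,\dots,t_c$ independently from a probability vector $p$ and returns

$$X(p)=\frac1c\sum_{i=1}^c\frac{A_{t_i}A_{t_i}^T}{p_{t_i}}. \tag{1.1}$$

Once $c$ is fixed, the only choice left is $p$. The *norm probabilities* $p_j^{norm}=\|A_j\|_2^2/\|A\|_F^2$ minimize the mean squared Frobenius error among unbiased choices [7].

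Holodnak and Ipsen [9] bounded the two-norm error for these probabilities in terms of the stable rank. They also compared them experimentally with *leverage score probabilities*, and found the norm probabilities better on all eight test matrices. They pointed out that Frobenius optimality does not explain this outcome.

Three questions remain. Are the norm probabilities always the better of the two? How many samples does the best $p$ need on a given matrix? Can a comparable $p$ be computed?

An upper bound on the error cannot settle these questions. One also needs lower bounds that hold for every $p$, including choices that ignore some columns or sample them very rarely.

### 1.2. Contributions and Overview

Section 7 contains all proofs.

#### 1.2.1. The sampling rank (Sections 2 and 3)

We introduce a quantity $\nu_\epsilon(A)\le \mathrm{sr}(A)$ that governs the amount of sampling. Below, $k=\mathrm{rank}(A)$ and $C$ is an absolute constant.

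- Suitable probabilities give error $2\epsilon$ from $O(\nu_\epsilon(A)\ln(2k/\delta)/\epsilon^2)$ samples (Theorem 3.1).
- If any probabilities give error $\epsilon$ with failure probability $1/32$ from $c\ge1/\epsilon$ samples, then $c\ge(\nu_{C\epsilon}(A)-2)/(C\epsilon^2)$ (Theorem 3.2).

#### 1.2.2. A nearly linear time algorithm (Section 4)

A polylogarithmic number of matrix-vector products with $A$ and $A^T$ produces probabilities that achieve the above upper bound, with error $O(\epsilon)$ (Theorem 4.1). Hence they compete with the best probabilities for the given matrix, up to one logarithm and an additive $\epsilon^{-2}$ (Corollary 4.2).

#### 1.2.3. Optimality within a constant factor (Section 5)

Our main result removes both the logarithm and the additive term.

- For $\delta\le1/32$ and $c\ge\max\{1/\epsilon,\ln(1/\delta)\}$, whatever error $\epsilon$ is achievable by some probabilities, error $C\epsilon$ is achievable by computable ones, with the same $c$ and $\delta$. The time is polynomial in the size of $A$, $c$, $1/\epsilon$ and $1/\delta$ (Corollary 5.2).
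- For unbiased sampling, the underlying theorem applies to every finite sum of matrices, and in particular to products $AB^T$ (Theorem 5.1).
- For the expected error of unbiased sampling, the factor is $4/3+O(c^{-1/2})$, at the price of an additive $O(c^{-1/2})$ (Theorem 5.3).

#### 1.2.4. The established probabilities (Section 6)

- Leverage score probabilities can beat norm probabilities by a factor of order $\sqrt k/\ln k$ in the number of samples (Theorem 6.1).
- On some matrices, at a fixed accuracy, $O(\sqrt k\ln k)$ samples suffice. Yet every rule based on norms, leverage scores or ridge leverage scores needs $\Omega(k)$ (Theorem 6.2).

Optimality always refers to the choice of $p$ in (1.1). Dependent sampling and other weights are outside this comparison. The absolute constants are large and have not been optimized.

### 1.3. Literature Review

A recent survey of randomized matrix algorithms is [8].

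#### 1.3.1. Gram matrix approximations

Two-norm bounds in terms of the stable rank go back to Rudelson and Vershynin [19], and were refined in [9, 15]. Table 1 compares the bounds from [9] with ours.

| Probabilities | Order of the number of samples | Type | Reference |
|---|---|---|---|
| leverage scores | $k\ln(2k/\delta)/\epsilon^2$ | sufficient | [9] |
| column norms | $\mathrm{sr}(A)\ln(4\,\mathrm{sr}(A)/\delta)/\epsilon^2$ | sufficient | [9] |
| levels | $\nu_{\epsilon/2}(A)\ln(2k/\delta)/\epsilon^2$ | sufficient | Theorem 3.1 |
| arbitrary | $(\nu_{C\epsilon}(A)-2)/\epsilon^2$ | necessary | Theorem 3.2 |

*Table 1. Samples for relative two-norm error $\epsilon$. The last row assumes $c\ge1/\epsilon$ and $\delta\le1/32$.*

Cohen, Nelson and Woodruff [4] obtain $O(\mathrm{sr}(A)/\epsilon^2)$ with subgaussian sketches and with deterministic column selection.

#### 1.3.2. Choice of probabilities

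For general products, Hsu [10] and Charalambides, Pilanci and Hero [3] analyze particular probabilities in the two-norm. Achlioptas, Karnin and Liberty [1] study the analogue of our question for entrywise sampling. Under assumptions on the matrix, they approximately minimize the matrix Bernstein bound. Liu [14] minimizes the norm of the matrix variance over unbiased low-rank approximations.

These criteria are proxies for the two-norm error. To our knowledge, no earlier method competes within a constant factor with the actual two-norm error of the best probabilities on each input.

#### 1.3.3. Related techniques

For $\epsilon=0$, the sampling rank is the value of a Grothendieck–Pietsch factorization problem. Tropp [20] used such factorizations algorithmically for subset selection. Algorithm 4.1 adapts the filtering and Schatten-norm potential methods of robust statistics [5, 6, 11].

Poissonization, symmetrization and contraction are classical [12]. The tail average in Section 5 is the conditional value at risk of Rockafellar and Uryasev [18]. The new ingredient in Section 5 is a convex relaxation in which each column is split among several sampling rates, together with its rounding.

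### 1.4. Notation

The real $m\times n$ matrix $A$ has rank $k$, no zero rows or columns, and $\mathrm{nnz}(A)$ non-zero entries. It is scaled so that $\|A\|_2=1$. Then absolute and relative errors coincide, and the stable rank is $\mathrm{sr}(A)=\|A\|_F^2$. We abbreviate

$$G\equiv AA^T,\qquad M_j\equiv A_jA_j^T,\qquad G_J\equiv\sum_{j\in J}M_j .$$

The leverage score probabilities are $p_j^{lev}=A_j^TG^\dagger A_j/k$. The Löwner order is $\preceq$, and $x_+=\max\{x,0\}$.

As in [9], probabilities may be zero, in which case $X(p)$ is biased. We do not require $c\le n$. We say that $p$ **attains** $(c,\epsilon,\delta)$ if, with $c$ samples,

$$\mathbb P\big[\|X(p)-G\|_2>\epsilon\big]\le\delta .$$

The letter $C$ denotes positive absolute constants that may change from line to line, and $f\asymp g$ means $f/C\le g\le Cf$. Operation counts refer to exact real arithmetic. Drawing a Gaussian or Poisson variable counts as one operation, and a singular value decomposition counts as polynomially many.

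## 2. The sampling rank

We assign to each column a number that measures how strongly it reinforces the other columns.

**Definition 2.1.** A vector $\mu$ with $n$ positive entries is a *level vector* for $A$ if

$$H(\mu)\equiv\sum_{j=1}^n\frac{M_j}{\mu_j}\preceq I .$$

For $\epsilon\ge0$, the *sampling rank* of $A$ is

$$\nu_\epsilon(A)\equiv\inf_\mu T_\epsilon(\mu),\qquad\text{where}\quad T_\epsilon(\mu)\equiv\sum_{j:\ \mu_j>\epsilon}\mu_j\|A_j\|_2^2,$$

and the infimum is over level vectors.

The sampling rank is non-increasing in $\epsilon$. At $\epsilon=0$ it lies between two stable ranks, and it has a simple combinatorial description.

**Theorem 2.2.** *We have $\mathrm{sr}(AA^T)\le\nu_0(A)\le\mathrm{sr}(A)$. Moreover,*

$$\gamma\le\nu_0(A)\le\frac\pi2\,\gamma,\qquad\text{where}\quad \gamma\equiv\max_{s\in\{\pm1\}^n}\Big\|\sum_j s_j\|A_j\|_2\,A_j\Big\|_2^2 .$$

*Proof.* See Section 7.1.

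## 3. Error due to randomization, in terms of the sampling rank

We give an upper bound for probabilities built from levels (Section 3.1), and a lower bound for all probabilities (Section 3.2).

### 3.1. Upper bound

Given a level vector $\mu$ and $0<\epsilon<1$, define the *level probabilities*

$$p_j=\begin{cases}\mu_j\|A_j\|_2^2/T_\epsilon(\mu)&\text{if }\mu_j>\epsilon,\\ 0&\text{otherwise.}\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Let $0<\epsilon,\delta<1$. The probabilities (3.1) attain $(c,2\epsilon,\delta)$ whenever*

$$c\ge\frac83\,T_\epsilon(\mu)\,\frac{\ln(2k/\delta)}{\epsilon^2}.$$

*Proof.* See Section 7.2.

The constant level vector $\mu_j=1$ gives the norm probabilities and a bound of the type in [9]. The logarithm cannot be omitted in general, because for $A=I_k$ every column has to be sampled.

### 3.2. Lower bound

**Theorem 3.2.** *There is an absolute constant $C_1\ge2$ with the following property. Let $0<\epsilon<1$ and $c\ge1/\epsilon$. If some probabilities attain $(c,\epsilon,1/32)$, then*

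$$c\ge\frac{\nu_{C_1\epsilon}(A)-2}{C_1\epsilon^2}.$$

*If the norm probabilities attain $(c,\epsilon,1/32)$, then*

$$c\ge\frac{(1-C_1\epsilon)\,\mathrm{sr}(A)-1}{C_1\epsilon^2}.$$

*Proof.* See Section 7.3.

Thus, for small $\epsilon$, the norm probabilities pay for a large stable rank on every matrix. The best probabilities pay only for the sampling rank.

## 4. Computing level probabilities in nearly linear time

Algorithm 4.1 starts with all levels low. It repeatedly raises the levels of those columns that contribute most to the large eigenvalues of $H(\mu)$, relative to their cost.

> **Algorithm 4.1** (Level probabilities)
>
> **Input:** $A$, tolerance $0<\epsilon<1/352$, failure probability $0<\eta<1$.
>
> Let $r$ be the smallest positive odd integer with $r\ge\ln m$. Set $R=\lceil16r\ln(1/\epsilon)\rceil+1$, $\ell=\lceil16\ln(2nR/\eta)\rceil$, and $\mu_j=\epsilon$ for all $j$.
>
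> Repeat the following at most $R$ times, and report failure if step 2 never returns probabilities.
>
> 1. Draw a new $\ell\times m$ matrix $\Omega$ with independent $N(0,1/\ell)$ entries. Compute $\hat s_j=\|\Omega H(\mu)^{(r-1)/2}A_j\|_2^2/\mu_j$ for all $j$, and $\hat\Phi=\sum_j\hat s_j$.
> 2. If $\hat\Phi\le2\cdot44^r$, return the probabilities (3.1) for the vector $176\mu$ and the threshold $352\epsilon$.
> 3. Sort the indices by decreasing $\hat s_j/(\mu_j\|A_j\|_2^2)$. Let $\mathcal I$ be the shortest initial segment with $\sum_{j\in\mathcal I}\hat s_j\ge\hat\Phi/2$.
> 4. Multiply $\mu_j$ by $1+1/r$ for all $j\in\mathcal I$.

**Theorem 4.1.** *Algorithm 4.1 takes $O\big(\mathrm{nnz}(A)\ln^4(mn/(\epsilon\eta))\big)$ operations. With probability at least $1-\eta$, its output attains $(c,704\epsilon,\delta)$ for all $0<\delta<1$ and all*

$$c\ge\nu_\epsilon(A)\,\frac{\ln(2k/\delta)}{\epsilon^2}.$$

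*Proof.* See Section 7.4.

Together with the lower bound, this compares the output with all other probabilities.

**Corollary 4.2.** *Let $0<\epsilon<1/(352C_1)$, and suppose some probabilities attain $(c_*,\epsilon,1/32)$, where $c_*\ge1/\epsilon$. Run Algorithm 4.1 with tolerance $C_1\epsilon$. With probability at least $1-\eta$, its output attains $(c,704C_1\epsilon,\delta)$ for all $0<\delta<1$ and all*

$$c\ge(c_*+\epsilon^{-2})\ln(2k/\delta).$$

*Proof.* See Section 7.4.

The algorithm does not need to know $c_*$. For larger $\epsilon$, error $O(\epsilon)$ is trivial, since putting all probability on one column gives error at most $1$.

## 5. Probabilities that are optimal within a constant factor

The logarithm in Section 4 comes from a concentration inequality. To avoid it, we optimize the error itself.

### 5.1. Setting

In this section $M_1,\dots,M_n$ may be any real matrices of equal size whose sum $G$ satisfies $\|G\|_2=1$. The estimator is $X(p)=\frac1c\sum_iM_{t_i}/p_{t_i}$. Put $\Lambda\equiv\sum_j\|M_j\|_2$, which equals $\mathrm{sr}(A)$ for a Gram matrix. We treat two classes $\mathcal P$ of competing probabilities.

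- **Case U.** The $M_j$ are arbitrary, and $\mathcal P$ consists of all strictly positive probability vectors. The estimator is unbiased.
- **Case P.** The $M_j$ are symmetric positive semi-definite, and $\mathcal P$ consists of all probability vectors.

For $0<\delta\le1$, the *tail average* of a random matrix or scalar $Y$ is

$$\|Y\|_{(\delta)}\equiv\min_{x\ge0}\Big\{x+\frac1\delta\,\mathbb E\big(\|Y\|_2-x\big)_+\Big\}. \tag{5.1}$$

It is the mean of $\|Y\|_2$ over the worst fraction $\delta$ of outcomes. We measure the error by

$$\mathcal E_\delta(p)\equiv\|X(p)-G\|_{(\delta)} .$$

In particular, $\mathcal E_1(p)$ is the expected two-norm error, the quantity estimated in the comparison of probabilities in [9].

### 5.2. Bounds

**Theorem 5.1.** *In both cases there is a randomized algorithm with the following property. Given $c\ge1$, $e^{-c}\le\delta\le1$ and $0<\eta<1$, it returns $\hat p\in\mathcal P$ such that, with probability at least $1-\eta$,*

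$$\mathcal E_\delta(\hat p)\le C\inf_{p\in\mathcal P}\mathcal E_\delta(p)+\eta .$$

*Its operation count is polynomial in the matrix dimensions, $n$, $c$, $\Lambda$, $1/\delta$ and $1/\eta$.*

*Proof.* See Section 7.5.

For Gram matrices, the tail average can be replaced by the usual guarantee in terms of $\epsilon$ and $\delta$.

**Corollary 5.2.** *Let $M_j=A_jA_j^T$, $0<\eta\le\epsilon<1$, $0<\delta\le1/32$, and $c\ge\max\{1/\epsilon,\ln(1/\delta)\}$. Suppose some probabilities attain $(c,\epsilon,\delta)$. Then, with probability at least $1-\eta$, the output of Theorem 5.1 in Case P attains $(c,C\epsilon,\delta)$.*

*Proof.* See Section 7.5.

For the expected error of unbiased sampling, a simpler version of the algorithm has a small constant.

**Theorem 5.3.** *In Case U there is a randomized algorithm, with an operation count as in Theorem 5.1 for $\delta=1$, whose output satisfies, with probability at least $1-\eta$,*

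$$\mathcal E_1(\hat p)\le\Big(\frac43+\frac C{\sqrt c}\Big)\inf_{p\in\mathcal P}\mathcal E_1(p)+\frac C{\sqrt c}.$$

*Proof.* See Section 7.6.

These algorithms cost more than forming $G$. They are meant for situations where the number of samples is the scarce resource. When speed matters, Algorithm 4.1 is the appropriate one.

## 6. Comparison with norm and leverage score probabilities

### 6.1. Leverage scores can be better

The ordering observed in [9] does not hold for all matrices.

**Theorem 6.1.** *For every sufficiently large $d$ there is a matrix of rank $k=2d$ such that the following holds for $1/d\le\epsilon<1/\sqrt d$.*

- *The leverage score probabilities attain $(c,\epsilon,\delta)$ whenever $c\ge43\ln(2k/\delta)/\epsilon^2$.*
- *The norm probabilities attain $(c,\epsilon,1/32)$ only if $c\ge\sqrt k/(C\epsilon^2)$.*

*Proof.* See Section 7.7.

This matrix has stable rank of order $\sqrt k$. The eight matrices in the comparison of [9] have stable rank at most $1.31$.

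### 6.2. Spectral scores do not suffice

Call $p$ *spectral* if $p_i=p_j$ whenever $A_i^Tf(G)A_i=A_j^Tf(G)A_j$ for all functions $f$. Uniform, norm, leverage score and ridge leverage score [2] probabilities are spectral. So are all probabilities obtained from these scores by mixing, taking powers, or thresholding.

**Theorem 6.2.** *For all integers $b\ge5$ and $d\ge1$ there is a matrix of rank $k=d^2+(b+1)d+1$ with the following properties.*

- *For every spectral $p$ and every $c\le d^2/(2b)$, the error is at least $1$ with certainty.*
- *Some level probabilities attain $(c,4/b,\delta)$ whenever $c\ge4b^2d\,\ln(2k/\delta)$.*

*Proof.* See Section 7.8.

## 7. Proofs

### 7.1. Proof of Theorem 2.2

The condition $H(\mu)\preceq I$ says $\|A\,\mathrm{diag}(\mu)^{-1/2}\|_2\le1$, which is equivalent to $A^TA\preceq\mathrm{diag}(\mu)$. The choice $\mu_j=1$ gives $\nu_0(A)\le\mathrm{sr}(A)$. For any level vector,

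$$\mathrm{sr}(AA^T)=\mathrm{trace}\big((A^TA)^2\big)\le\mathrm{trace}\big(A^TA\,\mathrm{diag}(\mu)\big)=T_0(\mu).$$

Let $\tilde A$ have columns $\|A_j\|_2A_j$. Substituting $\omega_j=\mu_j\|A_j\|_2^2$ shows

$$\nu_0(A)=\min\Big\{\sum_j\omega_j:\ \tilde A^T\tilde A\preceq\mathrm{diag}(\omega)\Big\}.$$

The Pietsch factorization theorem with the little Grothendieck constant states that, for any real $\tilde A$, this minimum lies between $\max_{s\in\{\pm1\}^n}\|\tilde As\|_2^2$ and $\pi/2$ times that number [17, 20]. ∎

### 7.2. Proof of Theorem 3.1

We use the matrix Bernstein inequality [21, Theorem 1.4]. If $Y_i$ are independent symmetric $k\times k$ matrices with mean zero, $\|Y_i\|_2\le\rho_1$ and $\|\sum_i\mathbb EY_i^2\|_2\le\rho_2$, then

$$\mathbb P\Big[\Big\|\sum_iY_i\Big\|_2\ge\epsilon\Big]\le2k\exp\Big(-\frac{\epsilon^2/2}{\rho_2+\rho_1\epsilon/3}\Big).$$

Let $J=\{j:\mu_j>\epsilon\}$ and $T=T_\epsilon(\mu)$. The omitted columns satisfy

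$$0\preceq G-G_J\preceq\epsilon H(\mu)\preceq\epsilon I .$$

In particular, $J$ is not empty. Also $\mathbb EX(p)=G_J$.

A sampled term $W=M_t/(cp_t)$ has norm $T/(c\mu_t)\le T/(c\epsilon)$. Both $W$ and $\mathbb EW$ are positive semi-definite, so $\|W-\mathbb EW\|_2\le T/(c\epsilon)$. Furthermore,

$$c\,\mathbb E(W-\mathbb EW)^2\preceq c\,\mathbb EW^2=\frac Tc\sum_{j\in J}\frac{M_j}{\mu_j}\preceq\frac TcI .$$

Apply the Bernstein inequality on the range of $A$. It gives

$$\mathbb P\big[\|X(p)-G_J\|_2\ge\epsilon\big]\le2k\exp\big(-3c\epsilon^2/(8T)\big)\le\delta. \qquad ∎$$

### 7.3. Proof of Theorem 3.2

We first record properties of the tail average. Then we show that any successful probabilities can be trimmed so that their error has light tails.

The tail average has the standard dual form

$$\|Y\|_{(\delta)}=\sup\big\{\mathbb E[g\,\|Y\|_2]:\ 0\le g\le1/\delta,\ \mathbb Eg\le1\big\}.$$

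From this and (5.1), it is a norm that depends only on the distribution of $Y$, and

$$\mathbb E\|Y\|_2\le\|Y\|_{(\delta)}\le\frac{\mathbb E\|Y\|_2}{\delta},\qquad \mathbb P\big[\|Y\|_2>\|Y\|_{(\delta)}\big]\le\delta. \tag{7.1}$$

By Jensen's inequality in (5.1), conditional expectations do not increase it.

We also need two inequalities for a sum $S=\sum_iY_i$ of independent, symmetrically distributed random elements of a normed space. They are due to Lévy and Hoffmann-Jørgensen [12, Propositions 2.3 and 6.7]:

$$\mathbb P[\max_i\|Y_i\|>x]\le2\,\mathbb P[\|S\|>x], \tag{7.2}$$

$$\mathbb P[\|S\|>2x+y]\le4\,\mathbb P[\|S\|>x]^2+\mathbb P[\max_i\|Y_i\|>y]. \tag{7.3}$$

**Lemma 7.1.** *Let $p$ attain $(c,\epsilon,\delta)$, where $\delta\le1/32$ and $c\ge1/\epsilon$. There is a subset $J$ of the support of $p$ with $p(J)\equiv\sum_{j\in J}p_j\ge1-\epsilon$ such that the conditional probabilities $p'$ on $J$ satisfy*

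$$\|X(p')-G\|_{(\delta)}\le C\epsilon,\qquad \mathbb E\|X(p')-G\|_2^2\le C\epsilon^2 .$$

*Proof.* **1. Choice of $J$.** For $p_j>0$ put $W_j=M_j/(cp_j)$. Let $t_i'$ be independent copies of the sampled indices. The sum $\sum_i(W_{t_i}-W_{t_i'})$ has norm above $2\epsilon$ with probability at most $2\delta$. By (7.2),

$$\mathbb P\big[\|W_{t_1}-W_{t_1'}\|_2\le2\epsilon\big]^c\ge1-4\delta\ge7/8 .$$

Averaging over $t_1'$ yields an index $j_0$ for which

$$J\equiv\{j:\ p_j>0,\ \|W_j-W_{j_0}\|_2\le2\epsilon\}$$

satisfies $p(J)^c\ge7/8$. Hence $1-p(J)\le\ln(8/7)/c\le\epsilon$.

**2. Tails.** Let $Y$ have the distribution of $X(p)$ conditioned on all indices lying in $J$. It is a sum of $c$ independent terms, and $\mathbb P[\|Y-G\|_2>\epsilon]\le2\delta$.

Let $Y'$ be an independent copy of $Y$, and put $f(x)=\mathbb P[\|Y-Y'\|_2>x]$. Then $f(2\epsilon)\le4\delta$. The terms of $Y-Y'$ have norm at most $4\epsilon$, so (7.3) gives $f(2x+4\epsilon)\le4f(x)^2$. By induction,

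$$4f\big((6\cdot2^l-4)\epsilon\big)\le(16\delta)^{2^l}\le16\delta\cdot2^{1-2^l},\qquad l\ge0 .$$

Integrating these tails gives $\|Y-Y'\|_{(\delta)}\le C\epsilon$ and $\mathbb E\|Y-Y'\|_2^2\le C\epsilon^2$. By Jensen's inequality, the same bounds hold for $Y-\mathbb EY$.

**3. Bias.** The events $\|Y-G\|_2\le\epsilon$ and $\|Y-\mathbb EY\|_2\le2\,\mathbb E\|Y-\mathbb EY\|_2$ have probabilities at least $15/16$ and $1/2$, so they intersect. Thus $\|\mathbb EY-G\|_2\le C\epsilon$.

Finally, $X(p')$ has the distribution of $p(J)Y$, and

$$p(J)Y-G=p(J)(Y-G)-(1-p(J))G. \qquad ∎$$

**Proof of Theorem 3.2.** Take $J$ and $p'$ from Lemma 7.1. Since $\mathbb EX(p')=G_J$, we have $\|G-G_J\|_2\le C_0\epsilon$ for an absolute constant $C_0$. The matrix

$$\mathbb E\big(X(p')-G_J\big)^2=\frac1c\Big(\sum_{j\in J}\frac{\|A_j\|_2^2}{p_j'}M_j-G_J^2\Big)$$

has norm at most $\mathbb E\|X(p')-G_J\|_2^2\le C\epsilon^2$. Since $\|G_J\|_2\le1$,

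$$\sum_{j\in J}\frac{\|A_j\|_2^2}{p_j'}M_j\preceq vI,\qquad v\equiv1+Cc\epsilon^2. \tag{7.4}$$

Define $\mu_j=2vp_j'/\|A_j\|_2^2$ for $j\in J$, and $\mu_j=2C_0\epsilon$ otherwise. Each group contributes at most $I/2$ to $H(\mu)$, so $\mu$ is a level vector. Therefore $\nu_{2C_0\epsilon}(A)\le2v$, which is the first claim for a large enough $C_1$.

For the norm probabilities, the left side of (7.4) equals $p(J)\,\mathrm{sr}(A)\,G_J$. Its norm is at least $(1-\epsilon)(1-C_0\epsilon)\,\mathrm{sr}(A)$. This gives the second claim. ∎

### 7.4. Proofs of Theorem 4.1 and Corollary 4.2

In a given round, write

$$H=H(\mu),\qquad s_j=\frac{A_j^TH^{r-1}A_j}{\mu_j},\qquad \Phi=\sum_js_j=\mathrm{trace}(H^r),\qquad\rho=\Phi^{1/r}.$$

A chi-squared variable with $\ell$ degrees of freedom leaves $[\ell/2,2\ell]$ with probability at most $2e^{-\ell/16}$. Hence, with probability at least $1-\eta$, we have $s_j/2\le\hat s_j\le2s_j$ for all $j$ in all rounds. Assume this from now on.

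If the algorithm stops, then $\Phi\le4\cdot44^r$. Thus $\|H\|_2\le176$, and $176\mu$ is a level vector. If it continues, then $\rho\ge44$.

**1. Progress in one round.** Put $\Delta=\sum_{j\in\mathcal I}M_j/\mu_j$. Since $0\preceq\Delta\preceq H$, we can write $\Delta=H^{1/2}KH^{1/2}$ with $0\preceq K\preceq I$. After the update, the new matrix is $H^{1/2}BH^{1/2}$ with $B=I-K/(r+1)$.

For positive semi-definite $H$ and $B$, the Lieb–Thirring inequality [13] states that

$$\mathrm{trace}\big((H^{1/2}BH^{1/2})^r\big)\le\mathrm{trace}(H^rB^r).$$

By convexity, $(1-x/(r+1))^r\le1-x/2$ on $[0,1]$, so $B^r\preceq I-K/2$. Also $\mathrm{trace}(H^rK)=\sum_{j\in\mathcal I}s_j\ge\hat\Phi/4\ge\Phi/8$. Hence the new value of $\Phi$ is at most $\frac{15}{16}\Phi$.

Each round therefore multiplies $\rho$ by at most $e^{-1/(16r)}$. Initially $\rho\le m^{1/r}/\epsilon\le e/\epsilon$, so the algorithm stops within $R$ rounds. Summing a geometric series backwards from the last update gives

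$$\sum_{\text{updating rounds}}\frac1\rho\le\frac{1}{44\,(1-e^{-1/(16r)})}\le\frac{17r}{44}. \tag{7.5}$$

**2. Cost of one round.** Let $\mu^*$ be any level vector, and $T^*=T_\epsilon(\mu^*)$. By Hölder's inequality,

$$\sum_js_j\frac{\mu_j}{\mu_j^*}=\mathrm{trace}\big(H^{r-1}H(\mu^*)\big)\le\mathrm{trace}(H^{r-1})\le m^{1/r}\Phi^{1-1/r}\le\frac{e\Phi}\rho .$$

Thus $\sum_j\hat s_j\mu_j/\mu_j^*\le4e\hat\Phi/\rho$. By Markov's inequality, the set

$$\mathcal U\equiv\{j:\ \mu_j\le16e\,\mu_j^*/\rho\}$$

carries at least three quarters of $\hat\Phi$. Since $\rho\ge44>16e$, each $j\in\mathcal U$ has $\mu_j^*>\mu_j\ge\epsilon$. Consequently,

$$\sum_{j\in\mathcal U}\mu_j\|A_j\|_2^2\le16e\,T^*/\rho .$$

Let $\theta$ be the sorting ratio of the last index in $\mathcal I$. This index and the later ones have ratios at most $\theta$, and they carry more than half of $\hat\Phi$. Those among them that lie in $\mathcal U$ carry at least a quarter. Hence $\hat\Phi/4\le\theta\cdot16e\,T^*/\rho$. All ratios in $\mathcal I$ are at least $\theta$, so

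$$\sum_{j\in\mathcal I}\mu_j\|A_j\|_2^2\le\frac{\hat\Phi}\theta\le\frac{64e\,T^*}\rho. \tag{7.6}$$

**3. Total cost.** A round increases $\sum_j\mu_j\|A_j\|_2^2$ by $1/r$ times the left side of (7.6). By (7.5), the final vector satisfies

$$\sum_j(\mu_j-\epsilon)\|A_j\|_2^2\le68\,T^* .$$

All terms are non-negative, and $\mu_j\le2(\mu_j-\epsilon)$ when $\mu_j>2\epsilon$. Taking the infimum over $\mu^*$ gives

$$T_{352\epsilon}(176\mu)\le176\cdot136\,\nu_\epsilon(A).$$

Since $\frac83\cdot176\cdot136<352^2$, the error bound follows from Theorem 3.1 with threshold $352\epsilon$.

**4. Operation count.** We apply $H=A\,\mathrm{diag}(\mu)^{-1}A^T$ in factored form. A round then takes $O(r\ell\,\mathrm{nnz}(A)+n\ln n)$ operations, and there are at most $R$ rounds. ∎

**Proof of Corollary 4.2.** Theorem 3.2 and $C_1\ge2$ give $\nu_{C_1\epsilon}(A)/(C_1\epsilon)^2\le c_*+\epsilon^{-2}$. Now apply Theorem 4.1. ∎

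### 7.5. Proofs of Theorem 5.1 and Corollary 5.2

We compare different sampling rates on one probability space (Lemma 7.2), and express the error through independent variables (Lemma 7.3). This expression has a convex relaxation, which we round (Lemma 7.4).

We use the following contraction principle. If $Y_j$ are independent with mean zero and $0\le\alpha_j\le1$, then

$$\Big\|\sum_j\alpha_jY_j\Big\|_{(\delta)}\le\Big\|\sum_jY_j\Big\|_{(\delta)}. \tag{7.7}$$

Indeed, the left side is convex in $\alpha$, and at a vertex of the cube it is the norm of a conditional expectation of $\sum_jY_j$. For $|\alpha_j|\le1$, splitting by sign gives (7.7) with a factor $2$.

Let $N_1(\cdot),\dots,N_n(\cdot)$ be independent Poisson processes of rate $c$. Define

$$\xi_j(q)\equiv\frac{N_j(q)}{cq}-1\quad\text{for }q>0,\qquad\xi_j(0)\equiv0 .$$

These variables have mean zero and satisfy $\mathbb E|\xi_j(q)|\le2$.

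**Lemma 7.2.** *Let $K_j$ be fixed matrices or scalars, and let $y_{jq}\ge0$ be indexed by finitely many $q>0$. Let $\lambda>0$. Suppose that for each $j$ in a set $J$ we have $p_j>0$ and*

$$0\le b_j\le\lambda\sum_qy_{jq}\min\{1,p_j/q\}.$$

*Then*

$$\Big\|\sum_{j\in J}b_j\,\xi_j(p_j)K_j\Big\|_{(\delta)}\le\lambda\,\Big\|\sum_{j=1}^n\sum_qy_{jq}\,\xi_j(q)K_j\Big\|_{(\delta)} .$$

*Proof.* Given $N_j(p_j)$, the mean of $N_j(q)$ is $(q/p_j)N_j(p_j)$ for $q\le p_j$, and $N_j(p_j)+c(q-p_j)$ for $q>p_j$. In both cases,

$$\mathbb E[\xi_j(q)\mid N_j(p_j)]=\min\{1,p_j/q\}\,\xi_j(p_j).$$

Take the conditional expectation of the sum on the right, given $N_j(p_j)$ for all $j\in J$. The terms with $j\notin J$ vanish. Then apply (7.7). ∎

Choose unit vectors $u,w$ with $u^TGw=1$, taking $u=w$ in Case P. Put

$$a_j\equiv u^TM_jw,\qquad B_j\equiv M_j-a_jG .$$

Then $\sum_ja_j=1$ and $u^TB_jw=0$. In Case P, $a_j\ge0$. For any non-negative vector $p$, normalized or not, define

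$$F(p)\equiv\Big\|\sum_j\xi_j(p_j)B_j\Big\|_{(\delta)}+\Big\|\sum_j\xi_j(p_j)\,|a_j-p_j|\Big\|_{(\delta)}+\Big\|\sum_{j:\,p_j=0}M_j\Big\|_2 .$$

**Lemma 7.3.** *Let $\delta\ge e^{-c}$. Then $F(p)\asymp\mathcal E_\delta(p)$ for every probability vector $p$. Also, a Poisson variable $N$ with mean $c$ satisfies $\|N/c-1\|_{(\delta)}\le6$.*

*Proof.* **1. Centering.** Let $D=\sum_{j:\,p_j=0}M_j$. Extend the sample to an infinite sequence, and put

$$Y_i=\frac1c\Big(\frac{M_{t_i}}{p_{t_i}}-G+D\Big),\qquad S_l=Y_1+\dots+Y_l .$$

The $Y_i$ have mean zero, and $X(p)-G=S_c-D$. Jensen's inequality gives $\|D\|_2\le\mathcal E_\delta(p)$. Hence

$$\mathcal E_\delta(p)\asymp\|S_c\|_{(\delta)}+\|D\|_2 .$$

**2. A Poisson number of terms.** Let $N$ be independent of the sample. By exchangeability,

$$\mathbb E[S_N\mid S_c]=\frac{\mathbb E\min\{N,c\}}c\,S_c,\qquad\frac{\mathbb E\min\{N,c\}}c=1-\frac{\mathbb E|N-c|}{2c}\ge1-\frac1{2\sqrt c}. \tag{7.8}$$

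Thus $\|S_c\|_{(\delta)}\le2\|S_N\|_{(\delta)}$.

For the converse, split $S_N$ into blocks of $c$ consecutive indices, numbered $l=0,1,\dots$. Block $l$ is the conditional expectation of $\mathbf 1[N>lc]\,(S_{(l+1)c}-S_{lc})$ given $N$ and $Y_1,\dots,Y_N$. By (7.1), its tail average is at most $\pi_l\|S_c\|_{(\delta)}$, where

$$\pi_l\equiv\min\{1,\ \mathbb P[N>lc]/\delta\}.$$

Since $\mathbb Ee^N=e^{c(e-1)}$ and $\delta\ge e^{-c}$, we have $\pi_l\le e^{e-l}$ for $l\ge3$. Hence $\sum_l\pi_l\le5$, and $\|S_N\|_{(\delta)}\le5\|S_c\|_{(\delta)}$. In the same way, $N/c\le\sum_l\mathbf 1[N>lc]$ gives $\|N/c-1\|_{(\delta)}\le6$.

**3. Independent counts.** The numbers of occurrences of the indices among $t_1,\dots,t_N$ are independent Poisson variables with means $cp_j$. Identify them with $N_j(p_j)$. Then

$$S_N=Z+(N/c-1)D,\qquad Z\equiv\sum_j\xi_j(p_j)(M_j-p_jG). \tag{7.9}$$

Therefore $\mathcal E_\delta(p)\asymp\|Z\|_{(\delta)}+\|D\|_2$. Finally,

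$$u^TZw=\sum_j\xi_j(p_j)(a_j-p_j),\qquad Z-(u^TZw)\,G=\sum_j\xi_j(p_j)B_j .$$

So $\|Z\|_{(\delta)}$ is within a factor $3$ of the sum of the tail averages of these two expressions. Replacing $a_j-p_j$ by its absolute value changes the first tail average by a factor of at most $2$. ∎

**The relaxation.** Let $1/h$ be an integer with $nh\le1/4$. Let $Q=\{h,2h,\dots,1\}$ in Case U, and $Q=\{0,h,2h,\dots,1\}$ in Case P. The variable $z_{jq}$ is the fraction of term $j$ that is sampled with probability $q$. In Case U, we set $z_{j0}=0$. The feasible set is the polytope

$$z_{jq}\ge0,\qquad\sum_{q\in Q}z_{jq}=1\ \text{ for all }j,\qquad\sum_{j,q}z_{jq}\,q\le1+nh. \tag{7.10}$$

The objective is

$$\hat F(z)\equiv\Big\|\sum_{j,q}z_{jq}\,\xi_j(q)B_j\Big\|_{(\delta)}+\Big\|\sum_{j,q}z_{jq}\,\xi_j(q)\,|a_j-q|\Big\|_{(\delta)}+\Big\|\sum_jz_{j0}M_j\Big\|_2 .$$

Each of the three terms is a norm of a linear function of $z$. Hence $\hat F$ is convex.

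Given $p\in\mathcal P$, round each $p_j$ up to the nearest $q_j\in Q$ and set $z_{jq_j}=1$. This point is feasible, and $|a_j-q_j|\le|a_j-p_j|+h$. By (7.7), Lemma 7.2 with $\lambda=1$, and (7.1),

$$\min_z\hat F(z)\le F(p)+2nh/\delta. \tag{7.11}$$

**Lemma 7.4.** *From any $z$ satisfying (7.10), one can compute in polynomial time a vector $\hat p\in\mathcal P$ with $\mathcal E_\delta(\hat p)\le C(\hat F(z)+nh)$.*

*Proof.* Let $\beta=\|\sum_jz_{j0}M_j\|_2$, so that $\beta\le\hat F(z)$. If $\beta>1/4$, we are in Case P. Then we put all probability on one index, and the error is at most $1<4\beta$. Now assume $\beta\le1/4$.

**1. Omitted terms.** Let $J=\{j:z_{j0}<1/2\}$, and set $p_j=0$ outside $J$. In Case U nothing is omitted. In Case P, $\sum_{j\notin J}M_j\preceq2\sum_jz_{j0}M_j$. In both cases,

$$\Big\|\sum_{j\notin J}M_j\Big\|_2\le2\beta,\qquad1-2\beta\le\sum_{j\in J}a_j\le1 .$$

**2. One probability for each remaining term.** Fix $j\in J$ and suppress the index $j$. Let $\tilde q$ be a random variable that takes the value $q>0$ with probability $z_q$, and has an additional mass $z_0$ at $a$. Let $\bar q$ be its mean. Let $q^*$ be the smallest number with $\mathbb P[\tilde q\le q^*]\ge3/4$, so that $\mathbb P[\tilde q\ge q^*]\ge1/4$. Set

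$$p=\min\{\bar q,\ \max\{a,q^*\}\}.$$

This number is positive because $z_0<1/2$. We claim

$$\sum_{q>0}z_q\min\{1,p/q\}\ge\frac14, \tag{7.12}$$

$$\sum_{q>0}z_q\min\{1,p/q\}\,|a-q|\ge\frac14\,|a-p|. \tag{7.13}$$

We use the elementary inequality

$$\min\{1,p/q\}\ge1-\frac q{4p}, \tag{7.14}$$

where the left side is read as $1$ when $q=0$.

If $p=\bar q$, then $\sum_qz_qq\le p$, and (7.14) bounds the sum in (7.12) below by $1-z_0-1/4$. Otherwise $p\ge q^*$, and the terms with $q\le q^*$ contribute at least $3/4-z_0$. This proves (7.12).

The left side of (7.13) equals $\mathbb E[\min\{1,p/\tilde q\}\,|a-\tilde q|]$. There is nothing to prove if $a=p$. Three cases remain.

- If $a>p$, then $p=\bar q$. Both $\min\{1,p/\tilde q\}$ and $a-\tilde q$ are non-increasing in $\tilde q$, so their covariance is non-negative. With (7.14), the expectation is at least $\frac34(a-p)$.
- If $0\le a<p$, then $p\le q^*$. On the event $\tilde q\ge q^*$, the integrand is $p-ap/\tilde q\ge p-a$. This event has probability at least $1/4$.
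- If $a<0$, then again $p\le q^*$. The expectation is $\mathbb E\min\{\tilde q,p\}+|a|\,\mathbb E\min\{1,p/\tilde q\}$. By (7.12), this is at least $(p+|a|)/4$.

This proves (7.13).

Apply Lemma 7.2 twice with $\lambda=4$. First use $y_{jq}=z_{jq}$, $b_j=1$ and $K_j=B_j$. Then use $y_{jq}=z_{jq}|a_j-q|$, $b_j=|a_j-p_j|$ and $K_j=1$. Together with step 1, this gives $F(p)\le4\hat F(z)$.

**3. Normalization.** If $\sum_{j\in J}p_j<\sum_{j\in J}a_j$, increase entries $p_j<a_j$ with $j\in J$, never beyond $a_j$, until the two sums agree. By Lemma 7.2 with $\lambda=1$, this does not increase $F(p)$.

Let $s=\sum_jp_j$. From (7.10), $\sum_{j\in J}\bar q_j\le1+nh+\beta$. Hence

$$\tfrac12\le1-2\beta\le s\le1+nh+\beta\le\tfrac32 .$$

Put $\hat p=p/s$. Then $|a_j-\hat p_j|\le|a_j-p_j|+|s-1|\,\hat p_j$, and $\sum_j\hat p_j\,\xi_j(\hat p_j)$ has the distribution of $N/c-1$. By (7.7), Lemma 7.2 with $\lambda=3/2$, and Lemma 7.3,

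$$F(\hat p)\le\tfrac32F(p)+6|s-1|\le18\,\hat F(z)+6nh .$$

Lemma 7.3 converts this into the bound on $\mathcal E_\delta(\hat p)$. ∎

**Proof of Theorem 5.1.** Suppose $z$ minimizes $\hat F$ over (7.10) up to an additive error $\eta'$. By Lemma 7.4, (7.11) and Lemma 7.3,

$$\mathcal E_\delta(\hat p)\le C\Big(\inf_{p\in\mathcal P}\mathcal E_\delta(p)+\frac{nh}\delta+\eta'\Big).$$

Choose $h$ and $\eta'$ to be small constant multiples of $\eta\delta/n$ and $\eta$. It remains to find $z$.

Insert (5.1) for the two tail averages in $\hat F$, with scalar variables $x_1$ and $x_2$. This turns the problem into minimizing the expectation of a random convex function of $(z,x_1,x_2)$. We have $\sum_j\|B_j\|_2\le2\Lambda$ and $\sum_j|a_j|\le\Lambda$. By (7.1), we may therefore restrict $x_1$ and $x_2$ to $[0,(4\Lambda+2n)/\delta]$.

One simulation of the Poisson processes on the grid, followed by two singular value decompositions, gives an unbiased subgradient. Its second moment is polynomially bounded, because $\mathbb E\,\xi_j(q)^2\le1/(ch)$ on the grid.

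Now use the projected stochastic subgradient method [16, Section 2.2]. On a compact convex set of diameter $d_0$, with subgradients of second moment at most $L^2$, the average of $l$ iterates has expected excess value at most $d_0L/\sqrt l$. Each projection is a convex quadratic program of polynomial size. Polynomially many steps make the expected excess at most $\eta\eta'$. Markov's inequality finishes the proof. ∎

**Proof of Corollary 5.2.** Lemma 7.1 gives $\inf_p\mathcal E_\delta(p)\le C\epsilon$. Since $\delta\ge e^{-c}$ and $\eta\le\epsilon$, Theorem 5.1 gives $\mathcal E_\delta(\hat p)\le C\epsilon$. Now use the last inequality in (7.1). ∎

### 7.6. Proof of Theorem 5.3

Take $\delta=1$ and $nh\le1/(4\sqrt c)$. Replace $F$ and $\hat F$ by

$$F_0(p)=\mathbb E\Big\|\sum_j\xi_j(p_j)M_j\Big\|_2,\qquad\hat F_0(z)=\mathbb E\Big\|\sum_{j,q}z_{jq}\,\xi_j(q)M_j\Big\|_2 .$$

Rounding up to the grid and applying Lemma 7.2 shows $\min_z\hat F_0(z)\le F_0(p)$ for all $p\in\mathcal P$. As in Section 7.5, find a feasible $z$ within $c^{-1/2}$ of this minimum.

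Put $\bar q_j=\sum_qz_{jq}\,q$ and $\hat p_j=\bar q_j/\sum_i\bar q_i$. By (7.10) and (7.14),

$$\sum_qz_{jq}\min\{1,\hat p_j/q\}\ge\frac{3}{4(1+nh)} .$$

Lemma 7.2 gives $F_0(\hat p)\le\frac43(1+nh)\hat F_0(z)$.

It remains to compare $F_0(p)$ with $\mathcal E_1(p)=\mathbb E\|S_c\|_2$. In (7.9) we have $D=0$, so

$$\sum_j\xi_j(p_j)M_j=S_N+(N/c-1)G .$$

Thus $F_0(p)$ and $\mathbb E\|S_N\|_2$ differ by at most $c^{-1/2}$.

For $l\le c$ we have $S_l=\mathbb E[S_c\mid S_l]$, and for $l\ge c$ we have $S_l=(l/c)\,\mathbb E[S_c\mid S_l]$. Hence $\mathbb E\|S_l\|_2\le\max\{1,l/c\}\,\mathcal E_1(p)$. Together with (7.8), this gives

$$\Big(1-\frac1{2\sqrt c}\Big)\mathcal E_1(p)\le\mathbb E\|S_N\|_2\le\Big(1+\frac1{2\sqrt c}\Big)\mathcal E_1(p).$$

Apply these comparisons to $\hat p$ and to an arbitrary $p\in\mathcal P$. ∎

### 7.7. Proof of Theorem 6.1

Let $P$ be the $d\times d$ matrix with all entries $1/d$, and let

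$$A=\begin{pmatrix}P+d^{-1/2}(I-P)&0\\0&d^{-1/4}I\end{pmatrix}.$$

The eigenvalues of $G$ are $1$ once, $d^{-1/2}$ with multiplicity $d$, and $1/d$ with multiplicity $d-1$. The squared column norms are at most $2/d$ in the first block, and equal to $d^{-1/2}$ in the second.

**Leverage score probabilities.** Since $A$ is square and non-singular, these are uniform. Put $\mu_j=2/(d\|A_j\|_2^2)$. Then $\mu_j\ge1$ in the first block and $\mu_j=2d^{-1/2}$ in the second. The blocks act on orthogonal subspaces, so $\mu$ is a level vector.

All levels exceed $\epsilon/2$, we have $T_{\epsilon/2}(\mu)=4$, and the probabilities (3.1) are uniform. Theorem 3.1 with threshold $\epsilon/2$ gives the first claim.

**Norm probabilities.** If $c\le d$, then $X(p)$ has rank at most $d$, and the error is at least $d^{-1/2}>\epsilon$. Hence $c>d\ge1/\epsilon$, and Theorem 3.2 applies. Since $\mathrm{sr}(A)\ge1+\sqrt d$ and $C_1\epsilon\le1/2$ for large $d$, the second claim follows. ∎

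Replacing each column $A_j$ by $l$ copies of $A_j/\sqrt l$ changes the distribution of neither estimator. So the example can be made to satisfy $c\ll n$.

### 7.8. Proof of Theorem 6.2

Take orthonormal vectors $e_0,\dots,e_d$ and $f_{il}$, where $1\le l\le bd$ for $i=0$, and $1\le l\le d$ for $1\le i\le d$. The columns of $A$ are the $2d(b+d)$ *mixed* columns

$$\frac{e_i\pm\sqrt d\,f_{il}}{\sqrt{2bd}},$$

and the $d$ columns $\sqrt{1-1/b}\;e_i$ with $1\le i\le d$.

The two mixed columns with indices $(i,l)$ contribute $e_ie_i^T/(bd)+f_{il}f_{il}^T/b$ to $G$. Hence $G$ has eigenvalue $1$ on all $e_i$, and eigenvalue $1/b$ on all $f_{il}$. The rank is as stated.

**Spectral probabilities.** For every function $f$, the score $A_j^Tf(G)A_j$ is the same for all mixed columns. So they share one probability, which is at most $1/(2d(b+d))$.

If no mixed column is sampled, then $X(p)e_0=0$, and the error is at least $1$. If one is sampled, then, since all terms are positive semi-definite,

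$$\|X(p)\|_2\ge\frac{1+d}{2bd}\cdot\frac{2d(b+d)}c\ge\frac{d^2}{bc}\ge2 .$$

Again the error is at least $1$.

**Level probabilities.** The outer products of the mixed columns with $i\ge1$ sum to $1/b$ times an orthogonal projector. Give these columns the level $2/b$, and give all other columns the level $2$. Each group contributes at most $I/2$ to $H(\mu)$, so $\mu$ is a level vector. Moreover,

$$T_{2/b}(\mu)=2\big((1+d)+d(1-1/b)\big)\le6d .$$

Theorem 3.1 with threshold $2/b$ gives the claim. ∎
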